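# Distribution-Free Principal Spaces for Sparse Longitudinal Data: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust functional principal component analysis for longitudinal data usually assumes elliptical, symmetric or independent scores. This paper determines what can be identified without such assumptions. Continuous curves are observed at $m\ge2$ independent random times, with i.i.d. errors of unknown law. If $m\ge 2(d+1)/3$, the variance left unexplained by any $d$-dimensional space of continuous functions is identified, whatever the law of the curves. In particular, the rank and principal space of a process of rank at most $d$ are identified. With fewer visits, first moments suffice when $m\ge(d+2)/2$, and second moments suffice otherwise. These conditions are sharp in the worst case: for every smaller moment order, there are smooth stable processes of ranks $d$ and $d+1$ with the same $m$-dimensional distributions. Above the two-thirds threshold, when the design and error laws are known, we construct an estimator from pairwise sign concordances. Over uniformly bounded orthonormal systems in a $J$-dimensional sieve, it satisfies a moment-free oracle inequality for a weighted reconstruction error. The remainder is of order $\sqrt{J/N}+\varepsilon$ for $N$ subjects and contamination fraction $\varepsilon$, and this order cannot be improved in general.

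## 1 Introduction

Functional principal component analysis describes a population of curves by a space of small dimension (Ramsay and Silverman, 2005). In longitudinal studies each curve is seen at only a few times and with error, so this space must be learned by pooling subjects.

Pooling works well when the covariance function exists. Yao et al. (2005) estimated it from pairs of measurements. Hall et al. (2006) showed that two measurements per subject are enough to estimate its eigenfunctions, and Yan and Yao (2026) gave minimax theory from sparse to dense designs. Cao et al. (2023) obtained a similar conclusion for bounded low-rank matrices with two observed entries per row. In these results the required number of visits does not depend on the number of components.

Methods for heavy-tailed data replace moment assumptions by assumptions on the form of the distribution. For complete observations, see Gervini (2008), Bali et al. (2011) and Han and Liu (2018). For sparse data, Gervini (2009) used a $t$ model and Boente and Salibián-Barrera (2021) used ellipticity. Wang et al. (2023) assumed a coordinate symmetry of pairwise differences. Shao and Yao (2023) avoided such restrictions by changing the target to the components of a nonlinearly transformed process.

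Zhong et al. (2021) set the goal of a method that is both distribution-free and suited to longitudinal data. They proposed the Kendall's $\tau$ function
$$K(s,t)=E\left[\frac{\{X(s)-\widetilde X(s)\}\{X(t)-\widetilde X(t)\}}{\|X-\widetilde X\|^2}\right],$$
where $\widetilde X$ is an independent copy of $X$ and $0/0=0$. Their proof that $K$ has the eigenfunctions of the covariance uses independent scores, and the conclusion can fail otherwise. For example, let $X$ be uniform on $(0,0),(2,0),(0,1)$ in a two-dimensional space. Then $(2,-1)$ is an eigenvector of $K$, while the covariance maps it to a multiple of $(3,-1)$. What $K$ and the covariance do share is their closed range, the *principal space*. Their consistency theorem also needs the number of visits to diverge.

The goal of this paper is to find how many visits are needed to learn a $d$-dimensional principal space when nothing is assumed about the scores. If $m\le d$, a typical candidate space interpolates every subject exactly, so no single subject can contradict it. Nevertheless, about $2d/3$ visits are enough. More precisely, the critical moment order is
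$$p^*(m,d)=\begin{cases}0,& 3m\ge 2(d+1),\\ 1,& 3m<2(d+1)\ \text{ and }\ 2m\ge d+2,\\ 2,& 2m\le d+1,\end{cases}\tag{1}$$
where order $0$ means no assumption. With ten visits, for instance, up to 14 components need no moments, 15 to 18 components need a mean, and 19 or more need a variance.

The closest earlier results concern means of sums. Simons (1977) showed that the marginal laws determine the mean of a sum of two variables, but not of three; see also Puccetti et al. (2019). Whitmeyer (2026) showed that the mean of a sum of $n$ variables, when defined, is determined by the $m$-dimensional marginals exactly when $m\ge\lceil n/2\rceil$. Principal components require the second moment of a sum. For $n\ge3$ we find that its threshold is $\lceil 2n/3\rceil$.

Several of our tools are classical. We use the relation between three-way and pairwise concordance (Nelsen, 1996), a mixture representation of squared error (Ehm et al., 2016), and band-limited deconvolution (Stefanski and Carroll, 1990). The counterexamples combine duality for marginals (Strassen, 1965), invariant means (Székelyhidi, 1986), and estimates proved by rescaling and contradiction (Simon, 1997).

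The contributions are as follows. First, we prove identification under moments of order $p^*(m,d)$, with errors of arbitrary unknown law. Second, we prove that no smaller order suffices in the worst case, and that knowing the rank saves at most one visit. Third, in the regime $p^*=0$ we give a robust estimator with an oracle inequality and a matching lower bound. The rate assumes known design and error laws. For unknown centred errors of finite variance we prove an asymptotic version without a rate.

## 2 Methodology

### 2.1 Principal Spaces and Sign Concordance

Let $\gamma$ be a probability measure with compact support $\mathcal T\subset\mathbb R$, for example an interval or a finite grid. Norms and distances are those of $L^2(\gamma)$ unless marked otherwise. Let $X$ be a random element of $C(\mathcal T)$. We observe $t_{ij}$ and
$$Y_{ij}=X_i(t_{ij})+\epsilon_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,m,\tag{2}$$
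where $m\ge2$. The $X_i$ are copies of $X$, the times have law $\gamma$, the errors have law $Q$, and all these variables are independent. Visits are listed in the order drawn. Two pairs $(X,Q)$ and $(X^*,Q^*)$ are *equivalent* if they give the same law to the record $(t_{1j},Y_{1j})_{j\le m}$.

The principal space $V_X$ is the smallest closed subspace that contains $X-\widetilde X$ almost surely. Its dimension is the *rank* of $X$. It is the closed range of $K$, and also of the covariance operator when that exists. For a finite-dimensional space $V\subset C(\mathcal T)$, define the unexplained variance
$$R_X(V)=\tfrac12E\operatorname{dist}^2(X-\widetilde X,V)\in[0,\infty].$$
This is the criterion that classical principal components minimize. It can be finite when $X$ has no moments, provided the heavy-tailed directions lie in $V$.

Two identities connect $R_X$ with sparse data. Let $\phi_1,\dots,\phi_d$ be an orthonormal basis of $V$ and put $n=d+1$. For $t\in\mathcal T^n$, define $a_j(t)$ by
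$$\sum_{j=1}^n a_j(t)y_j=(n!)^{-1/2}\det\big[\,y_j,\phi_1(t_j),\dots,\phi_d(t_j)\,\big]_{j=1}^n .$$
The identity of Andréief (1886) states that $\int\det[f_k(t_j)]^2\,d\gamma^n$ equals $n!$ times the Gram determinant of $f_1,\dots,f_n$. Applying it in dimensions $n$ and $d$ gives
$$\int\Big\{\sum_j a_j(t)x(t_j)\Big\}^2d\gamma^n(t)=\operatorname{dist}^2(x,V),\qquad \int\sum_ja_j(t)^2\,d\gamma^n(t)=1.\tag{3}$$

The first integral in (3) involves $d+1$ time points. The second identity reduces this number. For $u\in\mathbb R^3$ and $c=(c_1,c_2)\in\mathbb R^2$, put $c_3=-c_1-c_2$ and $s_k=\operatorname{sgn}(u_k-c_k)$, with $\operatorname{sgn}0=-1$. The expression $1+s_1s_2+s_1s_3+s_2s_3$ equals $4$ when the three signs agree and $0$ otherwise. Up to a null set, they agree exactly when $c$ lies in a triangle of area $(u_1+u_2+u_3)^2/2$. Hence
$$(u_1+u_2+u_3)^2=\frac12\int_{\mathbb R^2}(1+s_1s_2+s_1s_3+s_2s_3)\,dc.\tag{4}$$
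The integrand is nonnegative, and each of its terms is bounded and involves at most two of the $u_k$.

If $3m\ge2n$, we can partition $\{1,\dots,n\}$ into sets $I_1,I_2,I_3$ so that any two together have at most $m$ elements. Taking $u_k$ to be the part of the sum in (3) indexed by $I_k$, each term in (4) needs only $m$ visits.

### 2.2 Estimation

Suppose $3m\ge2(d+1)$ and fix such a partition. Let $\mathcal S\subset C(\mathcal T)$ be a space of dimension $J$, such as a spline space. Let $\mathcal A$ be the set of $A=(\mu,\phi_1,\dots,\phi_d)\in\mathcal S^n$ such that the $\phi_k$ are orthonormal and
$$\|\mu\|_\infty\le B,\qquad \sup_t\sum_k\phi_k(t)^2\le B^2 .$$
We assume $\mathcal A$ is nonempty, and also write $A$ for the affine space $\mu+\operatorname{span}(\phi_1,\dots,\phi_d)$. Put
$$U_k(A;t,y)=\sum_{j\in I_k}a_j(t)\{y_j-\mu(t_j)\},\qquad k=1,2,3.$$

To obtain a bounded criterion, we insert a weight in (4). For $\lambda>0$ and $\operatorname{sinc}x=\sin(x)/x$, let
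$$\rho(c)=\operatorname{sinc}^2(c_1/\lambda)\operatorname{sinc}^2(c_2/\lambda),\qquad h_{kl}(u_k,u_l)=\frac12\int s_ks_l\,\rho(c)\,dc .$$

Let $\kappa$ be a finite real signed measure on $\mathbb R$ of total mass one, which will correct for the errors. For $k<l$, assign the first $|I_k\cup I_l|$ visits of subject $i$ to the variables $(t_j,y_j)$, $j\in I_k\cup I_l$, and define
$$\ell_{i,kl}(A)=\iint h_{kl}\{U_k(A;t,y+w),U_l(A;t,y+w)\}\prod_{j\in I_k\cup I_l}\kappa(dw_j)\prod_{j\notin I_k\cup I_l}\gamma(dt_j).$$
The estimator $\widehat A$ minimizes over $\mathcal A$ the criterion
$$M_N(A)=\frac{\pi^2\lambda^2}{2}+\frac1N\sum_{i=1}^N\sum_{k<l}\ell_{i,kl}(A).\tag{5}$$
The criterion is continuous on a compact set, so a measurable minimizer exists.

**Remark 1.** Criterion (5) does not reconstruct individual curves or match subjects in time. The unobserved time points enter only through the coefficients $a_j(t)$, and they are integrated out.

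**Remark 2.** Write $\widehat Q$ for the characteristic function of $Q$. We will need
$$\widehat\kappa(v)\widehat Q(v)=1\qquad\text{for }|v|\le4B^d/\lambda.\tag{6}$$
By Wiener's lemma, such a $\kappa$ exists whenever $\widehat Q$ has no zero on this interval (Katznelson, 2004). This holds for every $Q$ once $\lambda$ is large enough, and the same $\kappa$ then serves for all larger $\lambda$.

## 3 Theory

### 3.1 Identifiability of the Principal Space

No independence, symmetry or tail condition is imposed in this section unless it is stated. The error law is arbitrary and unknown.

**Theorem 1.** *Let $m\ge2$ and $d\ge1$. Suppose $E|X(t)|^{p^*(m,d)}<\infty$ for every $t$, which is no restriction when $3m\ge2(d+1)$. If $(X^*,Q^*)$ is equivalent to $(X,Q)$, then*
$$R_{X^*}(V)=R_X(V)\qquad\text{for every }V\subset C(\mathcal T)\text{ with }\dim V\le d.$$
*In particular, if $X$ has rank at most $d$, then $V_{X^*}=V_X$.*

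Neither process needs to have finite rank for the first conclusion. In the second, nothing is assumed about $X^*$, so the number of components is identified as well.

**Theorem 2.** *Let $m\ge2$, let $\gamma$ be uniform on $[0,1]$, and let $0<\alpha<p^*(m,d)$. There are symmetric $\alpha$-stable processes $X$ and $X^*$ with infinitely differentiable paths and ranks $d$ and $d+1$, all of whose $m$-dimensional distributions coincide. They satisfy $R_X(V_X)=0$ and $R_{X^*}(V_X)=\infty$.*

An $\alpha$-stable process has all moments of order less than $\alpha$. Hence no order below $p^*(m,d)$ suffices in Theorem 1, even without measurement error. The two processes also have different Kendall's $\tau$ functions, so $K$ is not identified in these regimes.

On a finite grid, this failure occurs for almost every principal space, except possibly when $3m=2d+1$.

**Theorem 3.** *Let $m\ge2$ and $r\ge1$, and let $\mathcal T$ consist of $k\ge d+r$ points. Suppose either $3m\le2d$ and $0<\alpha<1$, or $2m\le d+1$ and $0<\alpha<2$. For Lebesgue almost every $(f_1,\dots,f_{d+r})\in(\mathbb R^k)^{d+r}$, there are symmetric $\alpha$-stable processes $X_I$, $I\subset\{d+1,\dots,d+r\}$, which all have the same $m$-dimensional distributions and satisfy*
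$$V_{X_I}=\operatorname{span}\big(f_1,\dots,f_d,\ f_i:i\in I\big).$$

**Remark 3.** Apply Theorem 3 with $d-1$ in place of $d$ and $r=2$. If $3m\le2d-2$, we obtain two equivalent processes of the same rank $d$ with different principal spaces. Every $m\ge2$ with $m\le\lceil2(d+1)/3\rceil-2$ satisfies this inequality. So, in the worst case, knowing the rank saves at most one visit. The same holds under first moments, by the case $2m\le d$. These examples transfer to smooth curves on $[0,1]$ by the construction in the proof of Theorem 2.

### 3.2 Consistency

We use the following assumptions.

**Assumption 1.** Model (2) holds, $3m\ge2(d+1)$, and $\gamma$ is known.

**Assumption 2.** After seeing the sample, an adversary may replace the records of at most $\varepsilon N$ subjects by arbitrary records.

Since $X$ may have no moments, we measure reconstruction error with a weight. For a new curve $X$, put
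$$\mathcal R_\lambda(A)=E\{\omega_\lambda(X)\operatorname{dist}^2(X,A)\},\qquad \omega_\lambda(x)=\big[1-2B^{2d}(\|x\|_\infty+B)^2/\lambda^2\big]_+ .$$
The weight does not depend on $A$, and it increases to one as $\lambda\to\infty$. The benchmark is
$$\mathcal R^*_\lambda=\inf_{A\in\mathcal A}E\min\{\operatorname{dist}^2(X,A),20\lambda^2\}.$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let the law of $X$ be arbitrary.*

*(i) Suppose $Q$ is known and $\kappa$ satisfies (6). With probability at least $1-\eta$,*
$$\mathcal R_\lambda(\widehat A)\le\mathcal R^*_\lambda+C_d\,\lambda^2\|\kappa\|^{d+1}\left\{\sqrt{\frac{J+\log(1/\eta)}{N}}+\varepsilon\right\}.\tag{7}$$
*Here $\|\kappa\|$ is the total variation norm, and $C_d$ depends only on $d$.*

*(ii) Suppose $Q$ is unknown, with mean zero and finite variance, and take $\kappa=\delta_0$. Keep $B$ fixed and let $\mathcal S,\lambda,\varepsilon$ depend on $N$, with $\lambda\to\infty$ and $\lambda^2(\sqrt{J/N}+\varepsilon)\to0$. Then, for every $r>0$,*
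$$E\big\{\operatorname{dist}^2(X,\widehat A)\,1(\|X\|_\infty\le r)\ \big|\ \widehat A\big\}\le\mathcal R^*_\lambda+o_p(1).$$

The remainder in (7) does not depend on the law of $X$. Its order is optimal even for bounded curves. To state this, take $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$ and $\|\psi\|_\infty\le2$, and put $\psi_j(t)=\sqrt J\,\psi(Jt-j+1)$.

**Theorem 5.** *Let $\gamma$ be uniform on $[0,1]$, $Q=N(0,1)$ and $\mathcal S=\operatorname{span}(\psi_1,\dots,\psi_J)$. Let $B\ge2\sqrt d$, $\lambda\ge4B^{d+1}$ and $0\le\varepsilon\le1$. There are $J_0=J_0(d)$ and $c=c(m,d,B)>0$ such that the following holds whenever $J$ is a multiple of $d$ and $J_0\le J\le N$.*

*For every estimator $\check A$ of a $d$-dimensional affine space, there are a process $X$ with $\|X\|_\infty\le B$ and $\mathcal R_\lambda^*=0$, and an adversary as in Assumption 2, for which*
$$P\big\{\mathcal R_\lambda(\check A)\ge c(\sqrt{J/N}+\varepsilon)\big\}\ge\tfrac12 .$$

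**Remark 4.** Suppose $X$ has rank $d$ and lies in some member of $\mathcal A$, so that $\mathcal R_\lambda^*=0$. Let $\Sigma_\lambda=E\{\omega_\lambda(X)(X-b)\otimes(X-b)\}$, where $b$ is the $\omega_\lambda$-weighted mean. Its smallest eigenvalue $\theta$ on $V_X$ is positive for all large $\lambda$. If $\widehat V$ is the linear part of $\widehat A$, then
$$\mathcal R_\lambda(\widehat A)\ge\operatorname{tr}\{(I-P_{\widehat V})\Sigma_\lambda\}\ge\tfrac\theta2\|P_{\widehat V}-P_{V_X}\|_{\mathrm{HS}}^2 .$$
So (7) also bounds the error in the principal space itself.

## 4 Conclusion and Discussion

With finite variance, two visits identify any number of components. With no assumption on the scores, $m$ visits identify up to $\lfloor3m/2\rfloor-1$ components, and in the worst case no more. A finite mean raises this number to $2m-2$.

Several questions remain. First, our counterexamples use finite grids or functions with disjoint supports. A particular system observed over a whole interval, such as a trigonometric one, may need fewer visits. Second, the gap of one visit in Remark 3 is not closed. Third, Theorem 5 concerns reconstruction error without an eigenvalue gap, and faster rates may be possible with a gap. Finally, criterion (5) is not convex, and we have not studied its computation or its numerical performance.

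## A Supplementary Material

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $n>m\ge2$. Let $U$ and $U^*$ be random vectors in $\mathbb R^n$ with the same $m$-dimensional marginals, and suppose $E|U_j|^{p^*(m,n-1)}<\infty$ for all $j$. Then $E(\sum_jU_j)^2=E(\sum_jU_j^*)^2$ in $[0,\infty]$.*

*Proof.* If $p^*=0$, apply (4) with $u_k=\sum_{j\in I_k}U_j$. By Tonelli's theorem we may take the expectation inside the integral. For each $c$, it is determined by the $m$-dimensional marginals.

If $p^*=1$, put $a=\sum_{j<m}U_j$ and $b=-\sum_{j\ge m}U_j$. Since $n\le2m-1$, the second sum has at most $m$ terms. Considering $a\le b$ and $a>b$ separately shows that
$$(b-a)^2=2\int_{\mathbb R}\big\{(b-c)_+-(a-c)_+-1(a>c)(b-a)\big\}\,dc,$$
with a nonnegative integrand. Expand $b-a=-\sum_jU_j$ in the last term. For each $c$, the integrand is then a finite sum of integrable functions of at most $m$ coordinates. Tonelli's theorem applies again.

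If $p^*=2$, expand the square. ∎

*Proof of Theorem 1.*

**(1) Removing the errors near frequency zero.** Let $\varphi_t$ and $\varphi_t^*$ be the characteristic functions of $(X(t_j))_{j\le m}$ and $(X^*(t_j))_{j\le m}$. Equivalence gives
$$\varphi_t(v)\prod_j\widehat Q(v_j)=\varphi^*_t(v)\prod_j\widehat{Q^*}(v_j)$$
for almost every $t$. By continuity, this holds for every $t\in\mathcal T^m$ and every $v$.

Taking $t_1=t_2$ and $v=(v_1,-v_1,0,\dots,0)$ yields $|\widehat Q|=|\widehat{Q^*}|$. Hence $|\varphi_t|^2=|\varphi_t^*|^2$ on a neighbourhood of zero. These are the characteristic functions of the $m$-dimensional marginals of $D=X-\widetilde X$ and $D^*=X^*-\widetilde X^*$.

**(2) Passing to equal marginals.** Since $p^*$ is nondecreasing in $d$, we may assume $\dim V=d$; the case $V=\{0\}$ is covered by the same argument with $a_1=1$. Fix $t\in\mathcal T^{n}$ and put $U_j=a_j(t)D(t_j)$ and $U_j^*=a_j(t)D^*(t_j)$. If $n\le m$, append zero coordinates until $n=m+1$, and note that $p^*(m,m)=0$. The characteristic functions of $U$ and $U^*$ agree at all sufficiently small $z$ having at most $m$ nonzero coordinates.

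Let $W_1,\dots,W_{n-1}$ be independent of each other and of everything else, with density proportional to $\operatorname{sinc}^4(\delta x)$. Put $W_n=-\sum_{j<n}W_j$. These variables have finite variance. The characteristic function of $W$ vanishes unless $|z_j-z_n|\le4\delta$ for all $j$. If $z$ has a zero coordinate, this forces $\max_j|z_j|\le8\delta$.

For small $\delta$, therefore, $U+W$ and $U^*+W$ have exactly the same $m$-dimensional marginals. Since $\sum_jW_j=0$, Lemma 1 gives $E(\sum_jU_j)^2=E(\sum_jU_j^*)^2$. Integrating over $t$ and using (3) gives $R_X(V)=R_{X^*}(V)$.

**(3) The principal space.** A finite-dimensional principal space is spanned by realizations of $D$, so it consists of continuous functions. If $X$ has rank at most $d$, then $R_{X^*}(V_X)=0$, and hence $V_{X^*}\subset V_X$. Then $R_X(V_{X^*})=R_{X^*}(V_{X^*})=0$, which gives the reverse inclusion. ∎

### A.2 Proofs of Theorem 2 and Theorem 3

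Let $\mathbf e$ be a unit vector in $\mathbb R^n$, $n\ge2$. Put $Z(x)=\langle\mathbf e,x\rangle$ and $H=\{Z=0\}$. Let $L_1,\dots,L_q$ be subspaces that do not contain $\mathbf e$, with orthogonal projections $P_i$. They represent the linear combinations that can be observed together. Consider two conditions.

- **(C1)** Every line parallel to $\mathbf e$ meets $\bigcup_iL_i$ in at most two points.
- **(C2)** Condition (C1) holds, and whenever such a line meets $\bigcup_iL_i$ in two points, each of them belongs to only one $L_i$.

We assume either (C1) and put $\bar p=1$, or (C2) and put $\bar p=2$.

Write $\Delta_vG(x)=G(x+v)-G(x)$. Call $G:\mathbb R^n\to\mathbb R$ *local* if
$$\Delta_{v_1}\cdots\Delta_{v_q}G=0\qquad\text{whenever }v_i\in L_i^\perp\text{ for all }i .$$
Every function $\sum_ig_i(P_ix)$ is local. Locality is preserved by translations, scalar dilations and pointwise limits. No measurability is assumed.

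**Lemma 2.** *Let $G\ge0$ be local and vanish on $H$. If $G(x)\le C(1+|x|)^p$ for some $0<p<\bar p$, then $G=0$.*

*Proof.* Call a nonzero function with these properties, for some $p<\bar p$, a *certificate*. Suppose one exists. Choose a subspace $H_0\subset H$ of largest dimension such that some certificate is invariant under translation by $H_0$. Fix this certificate $G$ and its exponent $p$.

**(1) Averages along any other direction of $H$ tend to zero.** Since $\mathbb R$ is abelian, there is a positive, translation-invariant linear functional $\mathbb M$ on all bounded functions on $\mathbb R$, with $\mathbb M1=1$. For $u\in H\setminus H_0$, integers $T\ge1$ and functions $F$ of polynomial growth, define
$$\mathsf A_TF(x)=\frac1T\,\mathbb M_s\sum_{j\in\mathbb Z}\exp(-|s+j|/T)\,F\{x+(s+j)u\}.$$
The sum is a bounded periodic function of $s$. The operator $\mathsf A_T$ is linear and positive, commutes with translations, and satisfies $\mathsf A_T1\ge\exp(-1)$.

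The function $G_T=\mathsf A_TG$ is therefore local, nonnegative, invariant under $H_0$ and zero on $H$. Moreover, for all $x$ and all real $h$,
$$G_T(x)\le C'(T+|x|)^p,\qquad G_T(x+hu)\le\exp(|h|/T)\,G_T(x).\tag{8}$$
The second inequality uses the invariance of $\mathbb M$ and $G\ge0$.

We claim that $G_T\to0$ pointwise. Otherwise $G_T(x_0)$ is bounded away from zero along a subsequence, for some $x_0$. Fix $p'\in(p,\bar p)$ and consider the ratio
$$\frac{G_T(x)}{(1+|Z(x)|)^{p'}(1+|x|/T)^p}.$$
By (8), it is at most $C'T^p(1+|Z(x)|)^{-p'}$. Along the subsequence, its supremum is bounded away from zero.

Choose $x_T$ at which the ratio is at least half its supremum, and put $r_T=Z(x_T)$. Then $r_T\ne0$, because $G_T(x_T)>0$. Also $|r_T|=O(T^{p/p'})=o(T)$. Define
$$F_T(y)=\frac{G_T\{x_T+r_T(y-\mathbf e)\}}{G_T(x_T)} .$$
Since $Z\{x_T+r_T(y-\mathbf e)\}=r_TZ(y)$, the function $F_T$ vanishes on $H$. Further, $F_T(\mathbf e)=1$ and
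$$0\le F_T(y)\le2(1+|Z(y)|)^{p'}\big(1+|r_T|\,|y-\mathbf e|/T\big)^p .$$

By Tychonoff's theorem, $(F_T)$ has a cluster point $F$ for pointwise convergence. It is a certificate with exponent $p'$, invariant under $H_0$. By (8), $F_T(y+hu)\le\exp(|r_Th|/T)F_T(y)$. Thus $F(y+hu)\le F(y)$ for all $y$ and $h$, so $F$ is also invariant along $u$. This contradicts the choice of $H_0$ and proves the claim.

**(2) Reducing the difference equation.** Let $I=\{i:L_i^\perp\cap H\subset H_0\}$. We show that
$$\Big(\prod_{i\in I}\Delta_{v_i}\Big)G=0\qquad\text{for all }v_i\in L_i^\perp.\tag{9}$$
Suppose the corresponding statement holds for a set $I'\supsetneq I$, as it does for $\{1,\dots,q\}$. Take $i_0\in I'\setminus I$ and $u\in(L_{i_0}^\perp\cap H)\setminus H_0$.

The function $F=(\prod_{i\in I'\setminus\{i_0\}}\Delta_{v_i})G$ is invariant along $u$, so $\mathsf A_TF=(\mathsf A_T1)F$. On the other hand, $\mathsf A_TF$ is a fixed finite combination of translates of $G_T$, so it tends to zero. Hence $F=0$, and $i_0$ can be removed. Repeating this proves (9). In particular, $I$ is nonempty.

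**(3) At most two directions remain.** For $i\in I$, choose $v_i\in L_i^\perp$ with $Z(v_i)=1$. This is possible because $\mathbf e\notin L_i$. Choose $y\perp H_0$ such that $\langle y,v_i\rangle\ne\langle y,v_j\rangle$ whenever $v_i-v_j\notin H_0$.

The point $z_i=y-\langle y,v_i\rangle\mathbf e$ is orthogonal to $H_0$ and to $v_i$. Since $L_i^\perp\subset H_0+\mathbb Rv_i$, it belongs to $L_i$. All the $z_i$ lie on one line parallel to $\mathbf e$, and $z_i=z_j$ exactly when $v_i-v_j\in H_0$. By (C1), the $v_i$ form at most two classes modulo $H_0$.

Suppose there is one class, represented by $v$. By (9), $j\mapsto G(x+jsv)$ is a polynomial on $\mathbb Z$ for every $x$ and $s$. Its degree is at most one, since $p<2$. Being nonnegative, it is constant. So $G$ is invariant along $v$, and it vanishes on $H$. Hence $G=0$.

Suppose there are two classes, represented by $v$ and $v'$, with sizes $k_1$ and $k_2$. Then (9) gives $\Delta_{sv}^{k_1}\Delta_{-sv'}^{k_2}G=0$ for every $s$. Under (C2), $k_1=k_2=1$. If instead $p<1$, both exponents can be reduced to one in turn, because a polynomial of sublinear growth is constant.

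In either case $\Delta_{sv}\Delta_{-sv'}G=0$. For $x\in H$ this gives
$$G(x+sv)+G(x-sv')=G(x)+G\{x+s(v-v')\}=0 .$$
Both terms on the left are nonnegative, so $G(x+sv)=0$. Again $G=0$, a contradiction. ∎

**Lemma 3.** *For $0<\alpha<\bar p$, there are symmetric $\alpha$-stable vectors $\xi$ and $\xi^*$ whose supports span $H$ and $\mathbb R^n$, respectively, such that $P_i\xi$ and $P_i\xi^*$ have the same law for every $i$.*

*Proof.* Put $w(x)=(1+|x|)^\alpha$. Let $\mathcal G$ be the space of functions $\sum_ig_i(P_ix)$ with each $g_i$ bounded and continuous. For $G\in\mathcal G$, the function $G/w$ vanishes at infinity. Define
$$\mathcal N(G)=\max\Big\{\sup_H G/w,\ \sup_{\mathbb R^n}(-G/w)\Big\}\ge0 .$$
Then $G\ge-\mathcal N(G)w$ everywhere, and $|G|\le\mathcal N(G)w$ on $H$.

**(1) A uniform estimate.** We claim that there is a constant $C$ such that
$$\sup_{\mathbb R^n}|G|/w\le C\,\mathcal N(G)\qquad\text{for all }G\in\mathcal G.\tag{10}$$
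Otherwise there are $G_k\in\mathcal G$ with $\sup|G_k|/w=1$ and $\mathcal N(G_k)\to0$. Choose $x_k$ with $|G_k(x_k)|\ge w(x_k)/2$. For large $k$ we have $G_k(x_k)>0$ and $r_k=Z(x_k)\ne0$. Put
$$F_k(y)=G_k\{x_k+r_k(y-\mathbf e)\}/G_k(x_k).$$

Since $|r_k|\le|x_k|$, we have $w\{x_k+r_k(y-\mathbf e)\}\le w(x_k)w(y-\mathbf e)$. Therefore
$$-2\mathcal N(G_k)\,w(y-\mathbf e)\le F_k(y)\le2w(y-\mathbf e)$$
for all $y$, and $|F_k(y)|\le2\mathcal N(G_k)w(y-\mathbf e)$ for $y\in H$. A pointwise cluster point of $(F_k)$ is thus local and nonnegative, vanishes on $H$, has growth of order at most $\alpha$, and equals one at $\mathbf e$. This contradicts Lemma 2.

**(2) Duality.** In $C_0(H)\times C_0(\mathbb R^n)$, consider the subspace of pairs $(G|_H/w,\,-G/w)$ with $G\in\mathcal G$. Define a linear functional on it by $\int_{|x|\le1}G(x)\,dx$. By (10), it is dominated by the sublinear functional
$$(g,g')\mapsto C'\max(\sup g,\sup g').$$
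The Hahn–Banach theorem gives an extension with the same bound. This extension is positive and bounded.

By the Riesz representation theorem, there are positive measures $\sigma$ on $H$ and $\nu_0$ on $\mathbb R^n$, both integrating $w$, such that
$$\int_{|x|\le1}G\,dx=\int G\,d\sigma-\int G\,d\nu_0\qquad\text{for all }G\in\mathcal G.$$
Let $\nu$ be $\nu_0$ plus Lebesgue measure on the unit ball. Then $\nu$ and $\sigma$ have the same image under every $P_i$. Add unit masses at a basis of $H$ to both measures. Their supports now span $\mathbb R^n$ and $H$.

**(3) Stable laws.** The functions
$$\exp\Big\{-\int|\langle z,x\rangle|^\alpha d\sigma(x)\Big\},\qquad \exp\Big\{-\int|\langle z,x\rangle|^\alpha d\nu(x)\Big\}$$
are characteristic functions of symmetric $\alpha$-stable vectors $\xi$ and $\xi^*$ (Samorodnitsky and Taqqu, 1994, Chapter 2). They agree for $z\in L_i$. Finally, $\langle z,\xi\rangle$ is degenerate exactly when $z$ is orthogonal to the support of $\sigma$, and likewise for $\xi^*$ and $\nu$. ∎

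*Proof of Theorem 2.* Take $n=d+1$ and $\mathbf e=n^{-1/2}(1,\dots,1)$. Let the $L_i$ be the coordinate subspaces of dimension $m$.

Distinct points on a line parallel to $\mathbf e$ have disjoint sets of zero coordinates. A point of $\bigcup_iL_i$ has at least $n-m$ zero coordinates. Three such points on a line therefore require $3(n-m)\le n$. Thus (C1) holds when $3m<2n$.

If $2m\le n$, two such points require $n=2m$, and each then has exactly $m$ nonzero coordinates. Thus (C2) holds. In both cases Lemma 3 applies with $\bar p=p^*(m,d)$.

Choose nonzero smooth functions $b_1,\dots,b_n$ on $[0,1]$ with disjoint supports, and put $X=\sum_j\xi_jb_j$ and $X^*=\sum_j\xi_j^*b_j$. The values at any $m$ times involve at most $m$ coordinates, so the $m$-dimensional distributions coincide. The ranks are $d$ and $d+1$. The component of $X^*-\widetilde X^*$ orthogonal to $V_X$ is a nondegenerate $\alpha$-stable variable, so it has infinite variance. ∎

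*Proof of Theorem 3.* First let $r=1$ and $n=d+1$. Write $\mathcal T=\{s_1,\dots,s_k\}$ and $\ell_j=(f_1(s_j),\dots,f_n(s_j))$, and let $\mathbf e$ be the last coordinate vector. For $|S|=m$, put $L_S=\operatorname{span}(\ell_j:j\in S)$. For almost every choice of the $f_i$, any $n$ of the vectors $\ell_1,\dots,\ell_k,\mathbf e$ are linearly independent. Both sets of hypotheses imply $3m\le2d$, because $m\ge2$. In particular, $\mathbf e\notin L_S$.

**(1) Condition (C1).** Suppose that distinct points $z_a\in L_{S_a}$, $a=1,2,3$, lie on a line parallel to $\mathbf e$. Then $\mathbf e\in L_{S_a}+L_{S_b}$ for $a\ne b$. Hence $|S_a\cup S_b|\ge d+1$, and
$$|S_a\cap S_b|\le2m-d-1\le d-m.\tag{11}$$

Let $\bar\ell_j\in\mathbb R^d$ consist of the first $d$ coordinates of $\ell_j$. Write $z_a=\sum_{j\in S_a}u_{aj}\ell_j$. The coefficients solve the linear system
$$\sum_{j\in S_1}u_{1j}\bar\ell_j=\sum_{j\in S_2}u_{2j}\bar\ell_j=\sum_{j\in S_3}u_{3j}\bar\ell_j.\tag{12}$$
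Call a solution trivial if $u_1=u_2=u_3$ and this vector is supported on $S_0=S_1\cap S_2\cap S_3$. A trivial solution gives $z_1=z_2=z_3$.

The rank of the system is maximal outside a proper algebraic set, and there are finitely many triples of sets. It therefore suffices to find, for each triple satisfying (11), one choice of the $\bar\ell_j$ for which all solutions are trivial.

Let $k_{ab}=|S_a\cap S_b|-|S_0|$ and $d'=d-|S_0|-k_{12}-k_{13}-k_{23}$. Let $m_a$ be the number of indices that belong only to $S_a$. For $\{a,b,c\}=\{1,2,3\}$, inequality (11) and $3m\le2d$ give
$$d'-m_a=d-m-k_{bc}\ge0,\qquad 2d'-(m_1+m_2+m_3)=2d-3m+|S_0|\ge0 .$$

Give each index that belongs to at least two sets its own standard basis vector of $\mathbb R^d$. Assign the remaining $d'$ basis vectors cyclically to the other indices of $S_1$, then of $S_2$, then of $S_3$. By the two inequalities, no vector is repeated within a set, and none of these $d'$ vectors is used more than twice. Only the vectors assigned to $S_0$ occur in all three sets. So all solutions of (12) are trivial, and (C1) holds almost everywhere.

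**(2) Condition (C2).** Suppose $2m\le n$, and let $z\in L_S$ and $z'\in L_{S'}$ differ by a nonzero multiple of $\mathbf e$. A representation of $\mathbf e$ needs at least $n$ of the $\ell_j$. Hence $n=2m$, and $z$ has a nonzero coefficient on every $\ell_j$ with $j\in S$. Any $2m$ of the $\ell_j$ are independent, so $z$ belongs to no other $L_{S''}$. The same holds for $z'$.

**(3) Construction.** By Lemma 3, the processes $\sum_i\xi_if_i$ and $\sum_i\xi_i^*f_i$ have the same $m$-dimensional distributions. Their principal spaces are $\operatorname{span}(f_1,\dots,f_d)$ and $\operatorname{span}(f_1,\dots,f_{d+1})$.

For general $r$, construct such a pair $(X^{(i)},X^{*(i)})$ for each additional function $f_i$, independently over $i$. Then $X_I=\sum_{i\in I}X^{*(i)}+\sum_{i\notin I}X^{(i)}$ has the required properties. ∎

### A.3 Proofs of Theorem 4 and Theorem 5

*Proof of Theorem 4.* Let $M(A)$ be the expectation of (5) for uncontaminated data. Since $\int\rho=\pi^2\lambda^2$, we have
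$$\Gamma(u):=\frac{\pi^2\lambda^2}2+\sum_{k<l}h_{kl}(u_k,u_l)=2\int_{\{s_1=s_2=s_3\}}\rho(c)\,dc .$$

**(1) Bounds on $\Gamma$.** Put $z=u_1+u_2+u_3$. On the triangle of integration, $|c_1|$ and $|c_2|$ are at most $|u|_1=\sum_k|u_k|$. Since $1-x^2/3\le\operatorname{sinc}^2x\le1$,
$$z^2\big(1-|u|_1^2/\lambda^2\big)_+\le\Gamma(u)\le\min(z^2,20\lambda^2).\tag{13}$$
Hadamard's inequality gives $|a_j(t)|\le B^d/\sqrt{n!}$. As $n/\sqrt{n!}\le\sqrt2$,
$$|U(A;t,y)|_1\le\sqrt2\,B^d\big(\max_j|y_j|+B\big).\tag{14}$$

**(2) The population criterion under (6).** The function $2h_{kl}$ is the convolution of $\operatorname{sgn}\otimes\operatorname{sgn}$ with $\rho$, expressed in the coordinates $(c_k,c_l)$. In each such pair of coordinates, the Fourier transform of $\rho$ is supported in $[-4/\lambda,4/\lambda]^2$.

Fix $t$. Let $\Pi$ be the image of the product measure with factors $\kappa*Q$ under the map
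$$w\mapsto\Big(\sum_{j\in I_k}a_jw_j,\ \sum_{j\in I_l}a_jw_j\Big).$$
By (6) and $|a_j|\le B^d$, the Fourier transform of $\Pi$ equals one on that square. Hence $\int h_{kl}(u+v)\,\Pi(dv)=h_{kl}(u)$. The errors therefore cancel, and
$$M(A)=E\int\Gamma\{U(A;t,X(t))\}\,d\gamma^n(t),$$
where $X(t)=(X(t_j))_{j\le n}$. By (3), (13) and (14),
$$\mathcal R_\lambda(A)\le M(A)\le E\min\{\operatorname{dist}^2(X,A),20\lambda^2\}.\tag{15}$$

**(3) Uniform deviations.** The loss $\ell_{i,kl}(A)$ is an integral of
$$\operatorname{sgn}(U_k-c_k)\operatorname{sgn}(U_l-c_l)$$
over $c$, $w$ and the unobserved times. The integrating measure does not depend on $A$ or on the data, and its total variation is at most $\pi^2\lambda^2\|\kappa\|^n/2$.

Fix these integration variables and a record. Each $U_k-c_k$ is then a polynomial of degree at most $n$ in the $nJ$ coefficients of $A$. Any $L\ge v$ polynomials of degree at most $n$ in $v$ variables take at most $(8enL/v)^v$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). So the class of sign products indexed by $A$ has Vapnik–Chervonenkis dimension at most $C_dJ$.

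For a class of binary functions of dimension $v$, the expected uniform deviation of empirical means is at most $C\sqrt{v/N}$ (Vershynin, 2018, Theorem 8.3.23). By continuity, the supremum over $A$ may be taken over a countable set. Integrating this bound gives, for uncontaminated data,
$$E\sup_{A}|M_N(A)-M(A)|\le C_d\lambda^2\|\kappa\|^n\sqrt{J/N}.$$

Changing one record changes $M_N$ by at most $30\lambda^2\|\kappa\|^n/N$. We use this once in the bounded differences inequality and once for the replaced records. With probability at least $1-\eta$,
$$M(\widehat A)\le\inf_AM(A)+C_d\lambda^2\|\kappa\|^n\left\{\sqrt{\frac{J+\log(1/\eta)}N}+\varepsilon\right\}.\tag{16}$$
Together with (15), this proves (i).

**(4) Unknown errors.** Step (3) did not use (6), so (16) holds for $\kappa=\delta_0$. Now
$$M(A)=E\int\Gamma\{U(A;t,X(t)+\epsilon)\}\,d\gamma^n(t),$$
where $\epsilon_1,\dots,\epsilon_n$ are independent errors of variance $\sigma^2$. By (3), the conditional mean of $\int(U_1+U_2+U_3)^2d\gamma^n$ given $X$ is $\operatorname{dist}^2(X,A)+\sigma^2$. The upper bound in (13) therefore gives $\inf_AM(A)\le\mathcal R_\lambda^*+\sigma^2$.

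For $r'\ge r$, put $\Theta=\sqrt2B^d(r'+B+\max_j|\epsilon_j|)$. Restrict the expectation to $\{\|X\|_\infty\le r'\}$ and use (13) and (14). For every $A$,
$$M(A)\ge E\{\operatorname{dist}^2(X,A)1(\|X\|_\infty\le r)\}+\sigma^2P(\|X\|_\infty\le r')-E\{\Theta^2\min(1,\Theta^2/\lambda^2)\}.$$
The last term tends to zero by dominated convergence. Combine this with (16), let $N\to\infty$, and then let $r'\to\infty$. This proves (ii). ∎

*Proof of Theorem 5.* Put $J'=J/d$. Let $\zeta$ be uniform on $\{-1,1\}^{J'}$ and define
$$\phi_\zeta=J'^{-1/2}\sum_{j\le J'}\zeta_j\psi_j .$$
Then $\|\phi_\zeta\|=1$ and $\|\phi_\zeta\|_\infty\le B$. Together with $\mu=0$ and the normalized sums over the other $d-1$ blocks of $\psi_j$'s, it defines a member of $\mathcal A$.

We use $X=\xi\phi_\zeta$, with $\xi$ symmetric and $|\xi|\le1$. Then $\mathcal R_\lambda^*=0$ and $\omega_\lambda(X)\ge1/2$. Let $\check V$ be the linear part of $\check A$, and let $\mathcal E$ be the event $\operatorname{dist}^2(\phi_\zeta,\check V)\le1/2$. Outside $\mathcal E$,
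$$\mathcal R_\lambda(\check A)\ge E\xi^2/4.\tag{17}$$

Let $P_0$ be the law under which the responses are pure noise and $\zeta$ is independent of the data. On $\mathcal E$, some member of an orthonormal basis of $\check V$ has squared inner product at least $1/(2d)$ with $\phi_\zeta$. By Hoeffding's inequality, for $J\ge J_0(d)$,
$$P_0(\mathcal E)\le2d\exp\{-J/(4d^2)\}\le\exp\{-J/(8d^2)\}\le1/4 .$$

**(1) Sampling error.** Let $\xi=\pm\sqrt\theta$, where $\theta=\sqrt{J/N}/(4dmB^2)\le1$. Given $\zeta$ and the times, a subject's responses are an equal mixture of $N(b,I)$ and $N(-b,I)$, with $|b|^2\le\theta mB^2$.

The chi-square divergence of this mixture from $N(0,I)$ is $\cosh(|b|^2)-1$. Its Kullback–Leibler divergence is therefore at most $|b|^4/2$. So the joint law $P$ of $\zeta$ and the data satisfies $\mathrm{KL}(P,P_0)\le J/(32d^2)$. By data processing, after enlarging $J_0$,
$$P(\mathcal E)\le\frac{\mathrm{KL}(P,P_0)+\log2}{\log\{1/P_0(\mathcal E)\}}\le\frac14+\frac{8d^2\log2}{J}\le\frac12 .$$

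**(2) Contamination.** Let $\xi$ take each of the values $\pm1$ with probability $\varepsilon/8$, and let it be zero otherwise. By Markov's inequality, with probability at least $3/4$ no more than $\varepsilon N$ subjects have nonzero scores. In that case the adversary subtracts their signals, leaving pure noise. Hence $P(\mathcal E)\le1/4+P_0(\mathcal E)\le1/2$.

In each construction, some fixed $\zeta$ satisfies $P(\mathcal E^c\mid\zeta)\ge1/2$. By (17), the loss on $\mathcal E^c$ is at least $\theta/4$ in the first construction and $\varepsilon/16$ in the second. Choosing the larger completes the proof. ∎

## References

Andréief, C. (1886). Note sur une relation entre les intégrales définies des produits des fonctions. *Mém. Soc. Sci. Phys. Nat. Bordeaux* (3) 2, 1–14.

Bali, J. L., Boente, G., Tyler, D. E. and Wang, J.-L. (2011). Robust functional principal components: a projection-pursuit approach. *Ann. Statist.* 39, 2852–2882.

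Boente, G. and Salibián-Barrera, M. (2021). Robust functional principal components for sparse longitudinal data. *Metron* 79, 159–188.

Cao, S., Liang, P. and Valiant, G. (2023). One-sided matrix completion from two observations per row. *ICML*; arXiv:2306.04049.

Ehm, W., Gneiting, T., Jordan, A. and Krüger, F. (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *J. R. Stat. Soc. B* 78, 505–562.

Gervini, D. (2008). Robust functional estimation using the median and spherical principal components. *Biometrika* 95, 587–600.

Gervini, D. (2009). Detecting and handling outlying trajectories in irregularly sampled functional datasets. *Ann. Appl. Stat.* 3, 1758–1775.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 131–148.

Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.* 34, 1493–1517.

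Han, F. and Liu, H. (2018). ECA: high-dimensional elliptical component analysis in non-Gaussian distributions. *J. Amer. Statist. Assoc.* 113, 252–268.

Katznelson, Y. (2004). *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge University Press.

Nelsen, R. B. (1996). Nonparametric measures of multivariate association. In *Distributions with Fixed Marginals and Related Topics*, 223–232. IMS.

Puccetti, G., Rigo, P., Wang, B. and Wang, R. (2019). Centers of probability measures without the mean. *J. Theoret. Probab.* 32, 1482–1501.

Ramsay, J. O. and Silverman, B. W. (2005). *Functional Data Analysis*, 2nd ed. Springer.

Samorodnitsky, G. and Taqqu, M. S. (1994). *Stable Non-Gaussian Random Processes*. Chapman & Hall.

Shao, L. and Yao, F. (2023). Robust functional data analysis for discretely observed data. arXiv:2305.16236.

Simon, L. (1997). Schauder estimates by scaling. *Calc. Var. Partial Differential Equations* 5, 391–407.

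Simons, G. (1977). An unexpected expectation. *Ann. Probab.* 5, 157–158.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21, 169–184.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

Székelyhidi, L. (1986). Note on Hyers's theorem. *C. R. Math. Rep. Acad. Sci. Canada* 8, 127–129.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, G., Liu, S., Han, F. and Di, C.-Z. (2023). Robust functional principal component analysis via a functional pairwise spatial sign operator. *Biometrics* 79, 1239–1253.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 167–178.

Whitmeyer, M. (2026). What to expect when you're expecting. arXiv:2606.30400.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

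Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* 100, 577–590.

Zhong, R., Liu, S., Zhang, J. and Li, H. (2021). Robust functional principal component analysis for non-Gaussian longitudinal data. arXiv:2102.00911.
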